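# Multicollinearity under Bounded Partial Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of variable selection via partial correlation places no lower bound on the eigenvalues of the design. It assumes instead that the partial correlations are at most some $\tau<1$ in absolute value. This paper studies two questions about that assumption: (a) how much multicollinearity it permits, and (b) what it implies for variable selection. For (a), the classical product formula bounds the variance inflation factors of $d$ variables by an exponential function of $d$. We show that they are in fact at most $\exp\{C(1-\tau^2)^{-1/2}\log^3 d\}$. The dependence of the exponent on $\tau$ is optimal up to logarithmic factors, and every fixed power of $d$ is exceeded for some fixed $\tau$. For (b), we show that the usual upper and lower bounds on partial correlations force sparsity. Up to a logarithmic factor, at most $c^{-2}$ predictors can keep partial correlation $c$ with the response under every adjustment. We also prove consistency of the thresholded partial correlation method without ellipticity or eigenvalue conditions, for up to $\exp\{o(\log^{1/3}n)\}$ active predictors. Without ellipticity, partial correlations of order $n^b$ cannot in general be estimated consistently for any $b>0$.

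**Key words and phrases:** Model selection consistency; multicollinearity; partial correlation; partial faithfulness; sparse eigenvalue; variance inflation factor.

## 1. Introduction

Guarantees for penalized least squares usually rest on eigenvalue or coherence conditions on the design. Methods that test partial correlations have been analyzed under conditions of another kind. These methods include the PC algorithm (Kalisch and Bühlmann, 2007), the PC-simple algorithm (Bühlmann, Kalisch and Maathuis, 2010), and its extension to elliptical models, the thresholded partial correlation (TPC) method of Li, Liu and Lou (2017). All three analyses require the partial correlations up to a growing order to be bounded away from one, and the relevant nonzero ones to be not too small. The second requirement is known to be restrictive (Uhler et al., 2013). The first is presented mainly as a way to rule out perfect collinearity.

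This work asks how much near collinearity the first requirement leaves. The question arises from the proof of Li, Liu and Lou (2017). They pass from marginal to partial correlations by the recursive formula, one controlling variable at a time, and the upper bound keeps each denominator away from zero. The argument needs no ellipticity, but it loses a constant factor at every step. Its total loss is thus exponential in the order. Whether such a loss can occur depends on how badly conditioned a correlation matrix with bounded partial correlations can be.

The closest earlier work is that of Harris and Drton (2013). They analyzed the propagation of errors in terms of the smallest eigenvalue. By compactness, they observed that bounded partial correlations keep this eigenvalue away from zero when the number of variables is fixed. For a growing number, they imposed a separate eigenvalue condition. The only quantitative bound we know of comes from the product formula of Yule (1907), and it is exponential. That bound is attained if one restricts only the partial correlations that appear in a single product, because these can be chosen freely (Bedford and Cooke, 2002).

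We find that restricting all partial correlations changes the answer. The variance inflation factors are then at most quasi-polynomial in the number of variables, and we determine the largest possible value of their logarithm up to logarithmic factors. The conclusion resembles Wilkinson's (1961) bound on growth in Gaussian elimination with complete pivoting, but the hypothesis and the proof are different. Our proof selects a near linear dependence by means of a concave $\ell_q$ criterion, of the kind used in bridge regression (Frank and Friedman, 1993). It then integrates the optimality inequality along a whole line, on which the $\ell_q$ term cancels.

The bound has two consequences for variable selection. First, the upper and lower bounds on partial correlations limit the number of active predictors, whatever the signal-to-noise ratio. Second, the TPC remains consistent outside the elliptical family for far more active predictors than the recursion suggests. We also show that the underlying distribution-free concentration inequality cannot extend to orders that are a power of the sample size.

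Section 2 states the bounds and their consequences. Section 3 gives explicit examples, and section 4 concludes. The proofs are in the Appendix.

## 2. Bounded partial correlations and their consequences

We first treat a general correlation matrix. We then turn to the linear model and to the TPC.

### 2.1 Variance inflation factors

Let $u_1,\dots,u_d$ be random variables with mean zero, variance one and a positive definite correlation matrix $\mathbf R$. Let $v(j|\mathcal S)$ be the residual variance in the linear regression of $u_j$ on $u_{\mathcal S}=\{u_i:i\in\mathcal S\}$. Let $\rho(u_j,u_k|u_{\mathcal S})$ be the correlation between the residuals of $u_j$ and $u_k$. Then
$$
v(j|\mathcal S\cup\{k\})=v(j|\mathcal S)\{1-\rho^2(u_j,u_k|u_{\mathcal S})\}. \tag{2.1}
$$
The variance inflation factor (VIF) of $u_j$ is
$$
\frac{1}{v(j|\{j\}^c)}=(\mathbf R^{-1})_{jj}=\max_{\mathbf a\ne0}\frac{a_j^2}{\mathbf a^T\mathbf R\mathbf a}. \tag{2.2}
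$$

**Definition 1.** For $0\le\tau<1$, let $\mathcal R(d,\tau)$ be the set of positive definite $d\times d$ correlation matrices such that $|\rho(u_j,u_k|u_{\mathcal S})|\le\tau$ for all $j\ne k$ and all $\mathcal S\subseteq\{j,k\}^c$. Define
$$
V(d,\tau)=\sup_{\mathbf R\in\mathcal R(d,\tau)}\max_j(\mathbf R^{-1})_{jj},\qquad K_\tau=(1-\tau^2)^{-1/2}.
$$

The infimum of the smallest eigenvalue over $\mathcal R(d,\tau)$ lies between $1/\{dV(d,\tau)\}$ and $1/V(d,\tau)$. Iterating (2.1) gives the classical bound
$$
\log V(d,\tau)\le 2(d-1)\log K_\tau. \tag{2.3}
$$
Our main result replaces the linear dependence on $d$ by a power of $\log d$.

**Theorem 1.** *For all $d\ge2$ and $0\le\tau<1$,*
$$
\log V(d,\tau)\le 800\,K_\tau\log^3(2d). \tag{2.4}
$$

The proof is in Appendix A, and the constant has not been optimized. An equivalent statement is that multicollinearity always shows in a single pair of variables after a suitable adjustment. If some VIF equals $e^w>1$, then some partial correlation satisfies $1-\rho^2\le\{800\log^3(2d)/w\}^2$. The next theorem shows that the power of $w$ cannot be improved.

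**Theorem 2.** *For all $h>0$ and all integers $m\ge2$ and $t\ge1$,*
$$
V(m^t,\operatorname{sech}h)\ge\Big\{\prod_{i=1}^{m-1}\coth^2(ih)\Big\}^t. \tag{2.5}
$$
*Consequently, if $3\le K_\tau\le d$, then*
$$
\log V(d,\tau)\ge\frac{K_\tau\log d}{6\log K_\tau}. \tag{2.6}
$$

The proof is in Appendix B. Throughout the range $3\le K_\tau\le d$, the two theorems give
$$
\frac16\le\sqrt{1-\tau^2}\,\log V(d,\tau)\le800\log^3(2d).
$$
For fixed $\tau>0$, the growth of $V(d,\tau)$ is at least polynomial and at most quasi-polynomial. No single polynomial degree works for all $\tau<1$.

### 2.2 The number of active predictors

Consider the linear model
$$
y=\mathbf x^T\boldsymbol\beta+\varepsilon, \tag{2.7}
$$
where $\mathbf x=(x_1,\dots,x_p)^T$, all variables have mean zero, $\varepsilon$ is uncorrelated with $\mathbf x$, and the covariance matrix of $(\mathbf x^T,y)$ is positive definite. Let $\mathcal A=\{j:\beta_j\ne0\}$ and $d_0=|\mathcal A|$. The model may change with the sample size $n$. We use three conditions of Li, Liu and Lou (2017) and keep their labels.

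- **(D1)** (Partial faithfulness) $\rho(y,x_j|x_{\mathcal S})\ne0$ for all $j\in\mathcal A$ and $\mathcal S\subseteq\{j\}^c$.
- **(D4)** Every nonzero $\rho(y,x_j|x_{\mathcal S})$ with $|\mathcal S|\le d_0$ has absolute value at least $c_n>0$.
- **(D5)** Whenever $|\mathcal S|\le d_0$, (i) $|\rho(y,x_j|x_{\mathcal S})|\le\tau_1<1$ for $j\notin\mathcal S$, and (ii) $|\rho(x_j,x_k|x_{\mathcal S})|\le\tau_2<1$ for distinct $j,k\notin\mathcal S$.

Define
$$
W=\exp\{800\,K_{\tau_1}K_{\tau_2}\log^3(2d_0+4)\}. \tag{2.8}
$$

**Theorem 3.** *Consider model (2.7) under (D5).*

*(a) If $|\mathcal T|\le d_0+1$, then every VIF of the correlation matrix of $(y,x_{\mathcal T})$ is at most $W$, and its smallest eigenvalue is at least $1/\{(d_0+2)W\}$.*

*(b) If (D1) and (D4) also hold, then*
$$
d_0c_n^2\le800\,K_{\tau_1}K_{\tau_2}\log^3(2d_0+4). \tag{2.9}
$$

The proof is in Appendix C. No bound on the signal-to-noise ratio is assumed, since part (a) supplies one. Section 3.2 shows that the powers of $c_n$ and of $K_{\tau_2}$ in (2.9) are best possible.

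Suppose that $\tau_1$ and $\tau_2$ are fixed. If $c_n$ is bounded away from zero, then (2.9) forces $d_0$ to be bounded. If $1/c_n=O(n^\delta)$, it forces $d_0=O(n^{2\delta}\log^3n)$. Theorem 4 of Bühlmann, Kalisch and Maathuis (2010) assumes (D1), (D5), this form of (D4), and the sparsity condition $d_0=O(n^{1-b})$ for some $b\in(2\delta,1]$. Their sparsity condition is therefore redundant whenever $\delta<1/4$.

### 2.3 The TPC without ellipticity

Suppose that we observe $n$ independent copies of $(\mathbf x^T,y)$, and write $\hat\rho$ for sample partial correlations. The TPC uses the thresholds
$$
T_s=\tanh\Big\{\frac{\sqrt{1+\hat\kappa}\,\Phi^{-1}(1-\alpha/2)}{\sqrt{n-1-s}}\Big\},\qquad 1+\hat\kappa=\frac1p\sum_{j=1}^p\frac{\hat\mu_{4j}}{3\hat\mu_{2j}^2},
$$
where $\hat\mu_{rj}$ is the $r$th central sample moment of $x_j$. It starts from $\hat{\mathcal A}^{[0]}=\{1,\dots,p\}$. At step $l\ge1$, it retains $j\in\hat{\mathcal A}^{[l-1]}$ if $|\hat\rho(y,x_j|x_{\mathcal S})|>T_{l-1}$ for every $\mathcal S\subseteq\hat{\mathcal A}^{[l-1]}\setminus\{j\}$ of size $l-1$. The retained indices form $\hat{\mathcal A}^{[l]}$. The output $\hat{\mathcal A}_n(\alpha)$ is the first of these sets with $|\hat{\mathcal A}^{[l]}|\le l$.

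We replace ellipticity by a condition on the marginal distributions alone.

- **(M)** There are constants $s_0,C_0>0$ such that $E\exp\{s_0u^2/\operatorname{var}(u)\}\le C_0$ for each $u\in\{y,x_1,\dots,x_p\}$.

**Theorem 4.** *Consider model (2.7) under (M) and (D5), with $s_0,C_0,\tau_1,\tau_2$ fixed. There is a constant $C$, depending only on $s_0$ and $C_0$, such that for $0<\eta\le1$,*
$$
P\Big\{\max_{|\mathcal S|\le d_0,\ j\notin\mathcal S}|\hat\rho(y,x_j|x_{\mathcal S})-\rho(y,x_j|x_{\mathcal S})|>\eta\Big\}\le Cp^2\exp\Big\{-\frac{n\eta^2}{C(d_0+2)^4W^2}\Big\}. \tag{2.10}
$$
*Suppose further that (D1) and (D4) hold, and that*
$$
\log p=O(n^\xi),\qquad 1/c_n=O(n^\delta),\qquad \log(d_0+2)=o\{(\log n)^{1/3}\},
$$
*where $\xi>0$, $\delta\ge0$ and $\xi+2\delta<1$. Let $\alpha_n=2\{1-\Phi(n^\zeta)\}$ with $\xi/2<\zeta<1/2-\delta$. Then $P\{\hat{\mathcal A}_n(\alpha_n)=\mathcal A\}\to1$.*

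With (2.3) in place of Theorem 1, the same proof requires $d_0=o(\log n)$. Theorem 4 allows $d_0$ to grow faster than every power of $\log n$.

Theorem 1 applies in the same way to the rank PC algorithm of Harris and Drton (2013). Suppose that the latent partial correlations of order up to the degree of the graph are bounded by a fixed $\tau<1$, and that the degree is $\exp\{o(\log^{1/3}n)\}$. Then the smallest eigenvalue in their error bound is at least $n^{-o(1)}$. This extends their observation for bounded degree.

Some restriction on the order is unavoidable.

**Theorem 5.** *For every $b>0$ there is a $\tau<1$ with the following property. For all large $n$, there are two models (2.7) with the same $p=d_0\le n^b$ such that:*

*(a) both satisfy (M) with $s_0=1/8$ and $C_0=2$, and (D5) with $\tau_1=\tau_2=\tau$;*

*(b) their values of $\rho(y,x_1|x_{\{2,\dots,p\}})$ differ by at least $1/2$;*

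*(c) the total variation distance between the laws of the two samples of size $n$ is at most $1/n$.*

Theorems 4 and 5 are proved in Appendix C. By Theorem 5, no estimator of partial correlations of order up to $n^b$ is uniformly consistent under (M) and (D5) alone. In particular, the constants in the distribution-free concentration step of Li, Liu and Lou (2017) cannot be uniform over such orders. One of the two models is not elliptical, so this is not a counterexample to their selection theorem.

## 3. Numerical Examples

The examples in this section have closed forms, so no simulation is needed.

### 3.1 Strongly collinear designs

Let $\mathbf H$ be the $m\times m$ matrix with entries $\operatorname{sech}\{(j-k)/m\}$, and let $\mathbf R$ be its $t$-fold Kronecker power, so that $d=m^t$. Appendix B shows that every partial correlation of $\mathbf R$ is at most $\operatorname{sech}(1/m)$ in absolute value. The first variable has VIF $\psi_m^t$, where $\psi_m=\prod_{i=1}^{m-1}\coth^2(i/m)$.

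**Table 3.1.** Variance inflation in the Kronecker designs (rounded values).

| $m$ | Bound $\tau$ | $\psi_m$ | VIF as a power of $d$ |
|---|---|---|---|
| 2 | 0.887 | 4.68 | $d^{2.23}$ |
| 3 | 0.947 | 28.5 | $d^{3.05}$ |
| 4 | 0.970 | 193.5 | $d^{3.80}$ |
| 5 | 0.980 | 1398 | $d^{4.50}$ |

For instance, $m=4$ and $t=3$ give 64 variables whose partial correlations of all orders are below 0.97, while one VIF exceeds seven million.

### 3.2 Two regression models

First take $p=d_0$ and $\beta_j=1$ for all $j$, with $x_1,\dots,x_p,\varepsilon$ independent standard normal. Then $\rho^2(y,x_j|x_{\mathcal S})=1/(d_0-|\mathcal S|+1)$. Conditions (D1), (D4) and (D5) hold with $c_n^2=1/(d_0+1)$, $\tau_1^2=1/2$ and $\tau_2=0$. Hence the power of $c_n$ in (2.9) is sharp.

Next let $(y,x_1,\dots,x_{d_0})$ be normal with covariances $\operatorname{sech}(z_j-z_k)$, where $z_0=0$ corresponds to $y$ and $z_j=1+j/d_0$ to $x_j$. By Lemma 2 in Appendix B,
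$$
|\rho(y,x_j|x_{\mathcal S})|=\operatorname{sech}z_j\in[1/4,\,2/3]\quad\text{for every }\mathcal S\subseteq\{j\}^c.
$$
Thus all predictors are active, and (D1), (D4) and (D5)(i) hold with constants free of $d_0$. Condition (D5)(ii) holds with $K_{\tau_2}=\coth(1/d_0)\le d_0+1$. This shows that sparsity does not follow without (D5)(ii), and that the power of $K_{\tau_2}$ in (2.9) is sharp.

## 4. Conclusion

A uniform bound on partial correlations implies a quasi-polynomial bound on the condition number. For $3\le K_\tau\le d$, the largest possible logarithm of a VIF is of order $(1-\tau^2)^{-1/2}$, up to a factor $\log^3d$. This limits the number of active predictors under the standard conditions and extends the consistency of the TPC beyond elliptical models. We have not determined the exact power of $\log d$, which for fixed $\tau>0$ lies between one and three. In particular, we do not know whether $V(d,\tau)$ is polynomial in $d$ for each fixed $\tau$.

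## Appendix

### Appendix A: Proof of Theorem 1

We begin with three elementary integrals.

**Lemma 1.** *Let $0<q\le1/2$.*

*(a) For every real $z$, $\int_{-M}^M(|s-z|^q-|s|^q)\,ds\to0$ as $M\to\infty$.*

*(b) For every $K>0$, $\int_{-\infty}^\infty\{(s^2+K^2)^{q/2}-|s|^q\}\,ds\le5qK^{1+q}$.*

*(c) If $\theta(1-\theta)\ge0.19$, then the function*
$$
g(s)=\{\theta|s-1|^{2q}+(1-\theta)|s|^{2q}\}^{1/2}-\theta|s-1|^q-(1-\theta)|s|^q
$$
*is nonnegative, and $\int_{-\infty}^\infty g(s)\,ds>q^2/12$.*

*Proof.* (a) For $M>|z|$, the integral equals
$$
\frac{(M+z)^{1+q}+(M-z)^{1+q}-2M^{1+q}}{1+q}=O(M^{q-1}).
$$

(b) The integral equals $2K^{1+q}\int_0^\infty\{(s^2+1)^{q/2}-s^q\}\,ds$. The part of the last integral over $[0,1]$ is at most $2^{q/2}-1/(1+q)\le3q/2$. The part over $[1,\infty)$ is at most $(q/2)\int_1^\infty s^{q-2}ds\le q$.

(c) Let $X$ and $Y$ be the larger and the smaller of $|s-1|^q$ and $|s|^q$. The function $g$ is the difference between a weighted quadratic mean and the corresponding arithmetic mean. The squares of these means differ by $\theta(1-\theta)(X-Y)^2$, and both means are at most $X$. Therefore
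$$
g(s)\ge\tfrac12\theta(1-\theta)X(1-Y/X)^2\ge0.
$$
On $[-1/2,1/4]\cup[3/4,3/2]$ we have $X\ge(3/4)^{1/2}>0.86$ and $Y/X\le3^{-q}$. By concavity, $1-3^{-q}\ge2(1-3^{-1/2})q>0.84q$. Hence $g(s)\ge0.095\times0.86\times0.84^2\,q^2>q^2/18$ on a set of length $3/2$. ∎

**Proof of Theorem 1.** Write $K=K_\tau$ and $L=\log(2d)$. If $K>2d$, then (2.3) gives $\log V(d,\tau)\le2d\log K\le KL$, because $(\log x)/x$ decreases for $x\ge4$. So assume that $K\le2d$, and fix $\mathbf R\in\mathcal R(d,\tau)$. The proof has four steps.

**Step 1. An extremal vector.** Put
$$
q=\frac1{2L}<\frac12,\qquad\gamma=\frac{q}{60K^{1+q}}\in(0,1).
$$
For $\mathbf c\in\mathbb R^d$, define
$$
N(\mathbf c)=(\mathbf c^T\mathbf R\mathbf c)^{1/2},\qquad A(\mathbf c)=\sum_{i=1}^d|c_i|^q,\qquad B(\mathbf c)=\max_{j\ne k}(|c_j|^{2q}+|c_k|^{2q})^{1/2}.
$$
The function
$$
F(\mathbf c)=\frac{B(\mathbf c)}{A(\mathbf c)^{1-\gamma}N(\mathbf c)^{q\gamma}}
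$$
is continuous and homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$. It therefore attains its maximum at some $\mathbf a\ne0$. From $F(\mathbf c)\le F(\mathbf a)$ and the weighted arithmetic–geometric mean inequality, we obtain
$$
\frac{B(\mathbf c)}{B(\mathbf a)}\le(1-\gamma)\frac{A(\mathbf c)}{A(\mathbf a)}+\gamma\frac{N(\mathbf c)^q}{N(\mathbf a)^q}\qquad\text{for all }\mathbf c\in\mathbb R^d. \tag{A.1}
$$
We claim that
$$
N(\mathbf a)>\|\mathbf a\|_\infty/2. \tag{A.2}
$$
In Steps 2 and 3 we suppose that (A.2) fails and derive a contradiction.

**Step 2. The two largest coordinates.** Let $j\ne k$ index the largest and second largest of $|a_1|,\dots,|a_d|$. Each coordinate vector has $N$-norm one, so the triangle inequality gives
$$
|a_j|\le N(\mathbf a)+\sum_{i\ne j}|a_i|\le|a_j|/2+(d-1)|a_k|.
$$
Hence $a_k\ne0$ and $1\le|a_j/a_k|^{2q}\le(2d)^{2q}=e$. Note that $B(\mathbf a)^2=|a_j|^{2q}+|a_k|^{2q}$. With $\theta=|a_j|^{2q}/B(\mathbf a)^2$, it follows that $\theta(1-\theta)\ge e/(1+e)^2>0.19$.

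Let $\mathcal S=\{i:a_i\ne0\}\setminus\{j,k\}$. Choose $\mathbf b$ so that $\sum_ib_iu_i$ is the residual in the regression of $a_ju_j$ on $u_{\mathcal S}$. Then $b_j=a_j$, $b_k=0$, and $b_i=0$ whenever $a_i=0$. By (2.1) and the definition of $\mathcal R(d,\tau)$,
$$
N(\mathbf b)^2=a_j^2\,v(j|\mathcal S)\le K^2a_j^2\,v(j|\mathcal S\cup\{k\})\le K^2N(\mathbf a)^2. \tag{A.3}
$$
The last inequality holds because $\mathbf a$ is supported on $\mathcal S\cup\{j,k\}$.

**Step 3. Integration along a line.** We apply (A.1) to $\mathbf c=s\mathbf a-\mathbf b$ for real $s$. Using the pair $(j,k)$ in the definition of $B$ gives
$$
\frac{B(s\mathbf a-\mathbf b)}{B(\mathbf a)}\ge g(s)+\theta|s-1|^q+(1-\theta)|s|^q,
$$
with $g$ as in Lemma 1(c). Since the support of $\mathbf b$ lies in that of $\mathbf a$,
$$
\frac{A(s\mathbf a-\mathbf b)}{A(\mathbf a)}=\sum_{i:a_i\ne0}\omega_i|s-b_i/a_i|^q,
$$
where the weights $\omega_i=|a_i|^q/A(\mathbf a)$ sum to one. Subtracting $|s|^q$ from both sides of (A.1) now yields
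$$
g(s)+\theta(|s-1|^q-|s|^q)\le(1-\gamma)\sum_{i:a_i\ne0}\omega_i(|s-b_i/a_i|^q-|s|^q)+\gamma\Big\{\frac{N(s\mathbf a-\mathbf b)^q}{N(\mathbf a)^q}-|s|^q\Big\}. \tag{A.4}
$$
By the concavity of $x^{q/2}$, the parallelogram law and (A.3),
$$
\frac{N(s\mathbf a-\mathbf b)^q+N(-s\mathbf a-\mathbf b)^q}{2N(\mathbf a)^q}\le(s^2+K^2)^{q/2}.
$$
So by Lemma 1(b), the integral of the last term of (A.4) over any interval $[-M,M]$ is at most $5\gamma qK^{1+q}$.

Integrate (A.4) over $[-M,M]$ and let $M\to\infty$. By Lemma 1(a), the second term on the left and the finite sum on the right contribute zero. Lemma 1(c) then gives
$$
\frac{q^2}{12}<\int_{-\infty}^\infty g(s)\,ds\le5\gamma qK^{1+q}=\frac{q^2}{12}.
$$
This contradiction proves (A.2).

**Step 4. The bound.** We have $B(\mathbf a)\le A(\mathbf a)$. By (A.2), we also have $B(\mathbf a)\le\sqrt2\,\|\mathbf a\|_\infty^q\le2N(\mathbf a)^q$. Hence $\max F=F(\mathbf a)\le2^\gamma$.

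Let $\mathbf c$ be any vector with $\|\mathbf c\|_\infty=1$. Then $B(\mathbf c)\ge1$ and $A(\mathbf c)\le d$, so
$$
N(\mathbf c)^{-q\gamma}\le2^\gamma d^{1-\gamma}\le d.
$$
By (2.2), for every $i$,
$$
\log(\mathbf R^{-1})_{ii}\le\frac{2\log d}{q\gamma}=480K^{1+q}L^2\log d.
$$
Finally, $K^q\le(2d)^q=\sqrt e$ and $480\sqrt e<800$. This proves (2.4). ∎

### Appendix B: Proof of Theorem 2

The matrix in the next lemma is a rescaled Cauchy matrix, or equivalently a normalized Szegő kernel. The hyperbolic tangents are Blaschke factors. These objects and their use as contractive multipliers are classical (Agler and McCarthy, 2002). We include the short verification.

**Lemma 2.** *Let $z_1,\dots,z_m$ be distinct real numbers, and let $\mathbf H$ have entries $\operatorname{sech}(z_j-z_k)$. Then $\mathbf H$ is a positive definite correlation matrix. For distinct $j,k\notin\mathcal S$, $|\rho(u_j,u_k|u_{\mathcal S})|=\operatorname{sech}(z_j-z_k)$, and for $j\notin\mathcal S$,*
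$$
v(j|\mathcal S)=\prod_{i\in\mathcal S}\tanh^2(z_j-z_i).
$$
*Moreover, if $\mathbf D_i$ is the diagonal matrix with entries $\tanh(z_j-z_i)$, $j=1,\dots,m$, then $\mathbf H-\mathbf D_i\mathbf H\mathbf D_i$ is positive semidefinite.*

*Proof.* The addition formula for $\cosh$ gives
$$
\operatorname{sech}(z-z')-\operatorname{sech}z\,\operatorname{sech}z'=\tanh z\,\operatorname{sech}(z-z')\tanh z'.
$$
Thus $\mathbf H-\mathbf h_i\mathbf h_i^T=\mathbf D_i\mathbf H\mathbf D_i$, where $\mathbf h_i$ is the $i$th column of $\mathbf H$. This proves the last assertion. It also shows that eliminating the index $i$ only rescales the remaining rows and columns. By induction, the Schur complement after eliminating $\mathcal S$ has entries
$$
\operatorname{sech}(z_j-z_k)\prod_{i\in\mathcal S}\tanh(z_j-z_i)\tanh(z_k-z_i).
$$
All pivots are positive, so $\mathbf H$ is positive definite. The two formulas follow. ∎

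**Proof of Theorem 2.** Take $z_j=jh$ in Lemma 2, and let $\mathbf R=\mathbf H^{\otimes t}$, indexed by $\{1,\dots,m\}^t$. Let $j\ne k$ be two indices, with $j_r\ne k_r$. Let $\mathbf D$ be the Kronecker product having $\mathbf D_{k_r}$ in position $r$ and identity matrices elsewhere. Then $\mathbf D$ is diagonal, $D_{kk}=0$ and $|D_{jj}|\ge\tanh h$. The matrix $\mathbf R-\mathbf D\mathbf R\mathbf D$ is a Kronecker product of positive semidefinite matrices, so it is positive semidefinite.

Fix $\mathcal S\subseteq\{j,k\}^c$, and let $\mathbf a$ be the coefficient vector of the residual of $u_j$ on $u_{\mathcal S\cup\{k\}}$. Then $\mathbf D\mathbf a$ is supported on $\mathcal S\cup\{j\}$ and has $j$th coordinate $D_{jj}$. Hence
$$
D_{jj}^2\,v(j|\mathcal S)\le\mathbf a^T\mathbf D\mathbf R\mathbf D\mathbf a\le\mathbf a^T\mathbf R\mathbf a=v(j|\mathcal S\cup\{k\}).
$$
By (2.1), $\mathbf R\in\mathcal R(m^t,\operatorname{sech}h)$. Since $\mathbf R^{-1}=(\mathbf H^{-1})^{\otimes t}$, Lemma 2 shows that the VIF at the index $(1,\dots,1)$ equals the right side of (2.5).

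For $h=1/m$, the inequalities $1/x\le\coth x\le1+1/x$ give
$$
K_{\operatorname{sech}(1/m)}\le m+1,\qquad\psi_m=\prod_{i=1}^{m-1}\coth^2(i/m)\ge\Big(\frac{m^m}{m!}\Big)^2\ge4^{m-1}. \tag{B.1}
$$
Now let $3\le K_\tau\le d$. Choose $m=\lfloor K_\tau\rfloor-1$ and $t=\lfloor\log d/\log m\rfloor\ge1$. Then $\operatorname{sech}(1/m)\le\tau$, $m-1\ge K_\tau/4$ and $t\ge\log d/(2\log K_\tau)$. Adding $d-m^t$ variables that are uncorrelated with all others gives
$$
\log V(d,\tau)\ge(m-1)t\log4\ge\frac{K_\tau\log d}{6\log K_\tau}.\qquad∎
$$

### Appendix C: Proof of Theorems 3–5

The following perturbation bound is a variant of those used by Harris and Drton (2013).

**Lemma 3.** *Let $\mathbf R$ be a positive definite $d\times d$ correlation matrix whose VIFs are at most $W$. Let $\hat{\boldsymbol\Sigma}$ be symmetric with $\max_{j,k}|\hat\Sigma_{jk}-R_{jk}|\le\eta/(4d^2W)$, where $0<\eta\le1$. Then $\hat{\boldsymbol\Sigma}$ is positive definite. The partial correlations of any pair given all remaining variables, computed from $\hat{\boldsymbol\Sigma}$ and from $\mathbf R$, differ by at most $\eta$.*

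*Proof.* By (2.2), $\|\mathbf a\|_1^2\le d^2W\mathbf a^T\mathbf R\mathbf a$. Hence $|\mathbf a^T(\hat{\boldsymbol\Sigma}-\mathbf R)\mathbf a|\le(\eta/4)\mathbf a^T\mathbf R\mathbf a$ for all $\mathbf a$, and $\hat{\boldsymbol\Sigma}$ is positive definite.

Minimizing the two quadratic forms over the coordinates outside the pair shows that the $2\times2$ Schur complements satisfy $(1-\eta/4)\mathbf G\preceq\hat{\mathbf G}\preceq(1+\eta/4)\mathbf G$. Rescale both so that $\mathbf G$ has unit diagonal. Every entry of $\hat{\mathbf G}-\mathbf G$ is then at most $\eta/4$ in absolute value. The two correlations therefore differ by at most $(\eta/2)/(1-\eta/4)\le\eta$. ∎

**Proof of Theorem 3.** Standardize all variables, and let $1\le|\mathcal T|\le d_0+1$. The only partial correlations within $(y,x_{\mathcal T})$ not covered by (D5) are those that control for $y$. Let $j,k\in\mathcal T$ be distinct and let $\mathcal S\subseteq\mathcal T\setminus\{j,k\}$. Writing $v$ for residual variances and using (2.1), we get
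$$
\begin{aligned}
1-\rho^2(x_j,x_k|x_{\mathcal S},y)&=\frac{v(x_j|x_{\mathcal S},x_k,y)}{v(x_j|x_{\mathcal S},y)}\ge\frac{v(x_j|x_{\mathcal S},x_k,y)}{v(x_j|x_{\mathcal S})}\\
&=\{1-\rho^2(x_j,x_k|x_{\mathcal S})\}\{1-\rho^2(y,x_j|x_{\mathcal S\cup\{k\}})\}\ge(K_{\tau_1}K_{\tau_2})^{-2},
\end{aligned}
$$
since $|\mathcal S\cup\{k\}|\le d_0$. So Theorem 1 applies with $K_\tau=K_{\tau_1}K_{\tau_2}$ and $d\le d_0+2$, and it bounds every VIF by $W$. The trace of the inverse correlation matrix is then at most $(d_0+2)W$, which proves (a).

For (b), add the active predictors one at a time. By (2.1), (D1) and (D4),
$$
v(y|x_{\mathcal A})\le(1-c_n^2)^{d_0}\le\exp(-d_0c_n^2).
$$
Part (a) gives $v(y|x_{\mathcal A})\ge1/W$, and (2.9) follows. ∎

**Proof of Theorem 4.** The statistics involved are scale invariant, so we may take all variances equal to one.

**Step 1. Concentration.** Under (M), the variables and their pairwise products are uniformly sub-exponential. Apply Bernstein's inequality to their sample means. It follows that the sample covariance matrix $\hat{\boldsymbol\Sigma}$ of $(\mathbf x^T,y)$ and its population version $\boldsymbol\Sigma$ satisfy
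$$
P\big(\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|>z\big)\le C_1p^2\exp(-nz^2/C_1),\qquad0<z\le1, \tag{C.1}
$$
where $C_1$ depends only on $s_0$ and $C_0$. Take $z=\eta/\{4(d_0+2)^2W\}$. By Theorem 3(a), Lemma 3 applies to every block $(y,x_j,x_{\mathcal S})$ with $|\mathcal S|\le d_0$. This proves (2.10).

**Step 2. The tests.** Choose $\zeta'\in(\xi/2,\zeta)$ and put $\eta_n=n^{\zeta'-1/2}$. The assumption on $d_0$ gives $(d_0+2)^4W^2=n^{o(1)}$. So the right side of (2.10) tends to zero for $\eta=\eta_n$.

We always have $1+\hat\kappa\ge1/3$. By (C.1), $\min_j\hat\mu_{2j}\ge1/2$ with probability tending to one. Also, $E\hat\mu_{4j}\le16Ex_j^4$ is uniformly bounded. Markov's inequality, applied to $p^{-1}\sum_j\hat\mu_{4j}$, then gives $P(1+\hat\kappa\le\log n)\to1$. Since $\zeta'<\zeta<1/2-\delta$, with probability tending to one,
$$
\eta_n<T_s<c_n-\eta_n\qquad\text{for all }0\le s\le d_0.
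$$
By (D4), with probability tending to one, every test with $|\mathcal S|\le d_0$ rejects exactly when the population partial correlation is nonzero.

**Step 3. The selected set.** On this event we argue as Bühlmann, Kalisch and Maathuis (2010) do for the population algorithm. By (D1), $\mathcal A\subseteq\hat{\mathcal A}^{[l]}$ at every step $l\le d_0+1$. If the algorithm stops at some $l\le d_0$, then $|\hat{\mathcal A}^{[l]}|\le d_0$, so its output is $\mathcal A$. Otherwise, step $d_0+1$ tests each remaining $j\notin\mathcal A$ given $\mathcal S=\mathcal A$. It removes $j$, because $\varepsilon$ is uncorrelated with $\mathbf x$ and hence $\rho(y,x_j|x_{\mathcal A})=0$. The algorithm then stops with output $\mathcal A$. ∎

**Proof of Theorem 5.** Fix $m\ge2$ with $b(m-1)\log4>4\log m$. Put $\tau=\operatorname{sech}(1/m)>0.88$ and $t=\lfloor b\log n/\log m\rfloor$. Let $\mathbf R$ be the matrix of Appendix B with $h=1/m$. By (B.1), its first VIF is at least $4^{(m-1)t}\ge n^4$ for large $n$.

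In the first model, $(y,\mathbf x^T)$ is $N(0,\mathbf R)$, where $y$ has index $(1,\dots,1)$ and $x_1$ has index $(2,1,\dots,1)$. By Lemma 2, no entry of $\mathbf H^{-1}$ is zero, so $d_0=p=m^t-1\le n^b$. Let $\mathcal S_0=\{2,\dots,p\}$. Since $\mathbf R^{-1}=(\mathbf H^{-1})^{\otimes t}$,
$$
|\rho(y,x_1|x_{\mathcal S_0})|=\frac{|(\mathbf H^{-1})_{12}|}{\{(\mathbf H^{-1})_{11}(\mathbf H^{-1})_{22}\}^{1/2}}=\tau.
$$
By (2.1), $v(y|x_{\mathcal S_0})\le K_\tau^2n^{-4}$.

In the second model, replace $y$ by $y'=y+U$. Here $U$ is independent of $(y,\mathbf x^T)$, takes each of the values $\pm1$ with probability $1/(2n^2)$, and is zero otherwise. The vector $\boldsymbol\beta$ and the law of $\mathbf x$ are unchanged. For all $j$ and $\mathcal S\subseteq\{j\}^c$,
$$
\rho(y',x_j|x_{\mathcal S})=\rho(y,x_j|x_{\mathcal S})\Big\{\frac{v(y|x_{\mathcal S})}{v(y|x_{\mathcal S})+n^{-2}}\Big\}^{1/2}.
$$
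Hence (D5) holds in both models. Condition (M) holds for standard normal variables, and it holds for $y'$ because $\operatorname{var}(y')\ge1$ and $E\exp(y'^2/8)\le e^{1/4}E\exp(y^2/4)=\sqrt2\,e^{1/4}<2$. This proves (a).

The last display also gives $|\rho(y',x_1|x_{\mathcal S_0})|\le K_\tau/n$, which proves (b) for large $n$. Finally, the two samples coincide unless one of the $n$ copies of $U$ is nonzero. That event has probability at most $1/n$, which proves (c). ∎
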